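# A Square-Root Tradeoff Between Work and Time for Parallel Shortest Paths with Real Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm for exact single-source shortest paths in digraphs with nonnegative real lengths. For any fixed $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and any fixed $\varepsilon>0$, it does $O(mn^{\alpha^2+\varepsilon})$ work in $O(n^{\beta^2+\varepsilon})$ time. In particular, $O(m\sqrt n)$ work suffices for $O(n^{0.086})$ time. Lengths are only added, subtracted and compared, each at unit cost. The main step shows that once the distances of a random $1/k$ fraction of the nodes are known, the rest can be found by solving subproblems with $\tilde O(k)$ nodes.

## 1. INTRODUCTION

Dijkstra's algorithm does almost no more work than reading the graph, but it finishes the nodes one at a time. Every known way of computing exact shortest paths in polylogarithmic time does far more work on sparse digraphs. It is therefore natural to ask how much time a given amount of extra work can buy.

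Klein and Subramanian [18], building on Ullman and Yannakakis [25], gave an early answer. For nonnegative integer lengths with sum $L$, their algorithm takes $O(\sqrt n\log L\log n\log^*n)$ time and $O(m\sqrt n\log L\log n)$ work. They closed by asking about more general lengths. In this paper we reduce their time bound to $O(n^{0.086})$ without increasing the work, and we allow the lengths to be real.

Our model is the concurrent-write PRAM. Besides the usual operations on $O(\log n)$-bit integers, a processor can add, subtract or compare two reals in one step. *Work* is the total number of operations. The input has $n$ nodes and $m$ edges, and we assume that no node is isolated.

**THEOREM 1.1.** *Let $c,\varepsilon>0$ and $\alpha,\beta\ge 0$ be constants with $\alpha+\beta=1$. There is a randomized parallel algorithm that, given a digraph with nonnegative real lengths and a source, computes all distances from the source and a shortest-path tree with probability at least $1-n^{-c}$. It takes $O(n^{\beta^2+\varepsilon})$ time and $O(mn^{\alpha^2+\varepsilon})$ work.*

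Since $(1-1/\sqrt2)^2<0.086$, the theorem includes the following bounds.

| Work | Time |
|---|---|
| $O(m\sqrt n)$ | $O(n^{0.086})$ |
| $O(mn^{1/4+\varepsilon})$ | $O(n^{1/4+\varepsilon})$ |
| $O(mn^{0.086})$ | $O(\sqrt n)$ |

None of them depends on the magnitudes of the lengths.

### 1.1. Related Work

For real lengths, Karczmarz, Nadara and Sokołowski [17] obtained $\tilde O(m+n^{2-\epsilon})$ work with $\tilde O(n^{1-\epsilon})$ time for some $\epsilon>0$. Hair, Li, Li and Zhang [14] improved this to $m^{1+o(1)}+n^{1+o(1)}t^2$ work with $\tilde O(n/t)$ time, deterministically. Their tradeoff has the form of Spencer's earlier one for integer lengths [22]. Polylogarithmic time is possible with $\tilde O(mn)$ work, even for all pairs [19].

To compare, let $m=O(n)$ and allow about $n^{1+x}$ work, where $0<x<1$. The time exponent of [14] is $1-x/2$, and ours is $(1-\sqrt x)^2$. At the work bound of Klein and Subramanian these are $0.75$ and less than $0.086$. Our exponent is also below $1-x$, so the product of work and time is polynomially smaller than $mn$. On sufficiently dense graphs [14] does less work than we do, because our overhead multiplies $m$.

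For polynomially bounded integer lengths, a line of work [7, 16, 5] led to $\tilde O(m)$ work and $n^{1/2+o(1)}$ time [4, 20]. Improving on [2], Hoppenworth, Li, Mahabadi and Tarnawski [15] obtain $\tilde O(m+ny^{\omega-1})$ work and $(n/y)^{1/2}n^{o(1)}$ time, where $\omega$ is the matrix multiplication exponent. They note that this matches the best bounds for reachability. For sparse graphs its time exponent is at least $(1-x)/2$, even if $\omega=2$. Ours is smaller for $1/9<x<1$. We do not improve the integer bounds at nearly linear work.

We borrow several ideas.

* Stored distances to and from sampled nodes go back to [25], and are the landmarks of Goldberg and Harrelson [11].
* Few nodes can be better than the best sampled one. This observation underlies the bunches of Thorup and Zwick [24] and Fineman's betweenness reduction [8].
* We estimate the cardinalities of sets by sampled searches, following Cohen [6].
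* Families of small subgraphs that shorten paths appear as implicit hopsets in [15].
* Lemma 4.1 is a variant of directed low-diameter decomposition [3, 1, 9], with overlapping parts as in the path covers of [13].
* Section 5 uses Tarjan's hierarchy of strong components [23] and Gabow's scaling [10].
* Lemma 6.2 adapts the DAG projections of Haeupler, Jiang and Saranurak [12].

Our contributions are the reduction of Section 3, the treatment of real lengths in Sections 4.2 and 5, and the recursion that combines them.

## 2. BACKGROUND AND OVERVIEW

Throughout, $n$ is a sufficiently large power of two that bounds the number of nodes. The notation $\tilde O$ hides powers of $\log n$, whose exponents may depend on $\varepsilon$. "With high probability" means with failure probability $n^{-c'}$ for a constant $c'$ of our choice. There are polynomially many such events, and we assume that all of them occur. The algorithm stops if it exceeds its resource bounds.

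We write $|H|$ for the number of nodes of a graph $H$, and $\|H\|$ for the number of nodes plus edges. To *cut* a path is to partition its nodes into consecutive subpaths. An *ordered DAG* is a DAG given with a topological order. A *routine step* on $H$ takes $\tilde O(\|H\|)$ work and $\tilde O(1)$ time. Sorting and relaxing all edges are examples.

We sometimes multiply or divide a real by an integer with polylogarithmically many bits, or round a ratio known to be polynomially bounded. These quantities serve only to make combinatorial choices. They can be handled in our model, with polylogarithmic overhead, by clearing denominators, doubling and binary search.

### 2.1. Closures

Given labels $a(v)\in\mathbb R\cup\{\infty\}$ on the nodes of $H$, their *closure* is

$$a^*(v)=\min_u\,\bigl(a(u)+\operatorname{dist}(u,v)\bigr).$$

Computing single-source distances is a special case. We may assume the labels are finite, by replacing $\infty$ with a number larger than the greatest finite label plus the sum of all lengths. Dijkstra's algorithm, with a tournament tree and parallel relaxation, computes a closure in $\tilde O(\|H\|)$ work and $\tilde O(|H|)$ time.

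A *shortest-path forest* for $a$ has as roots the nodes with $a^*(v)=a(v)$. Each of its edges $uv$ satisfies $a^*(v)=a^*(u)+\ell(uv)$, where $\ell$ denotes length.

### 2.2. Integer Calls

An *integer call* on $H$ is a closure computation with nonnegative, polynomially bounded integer lengths and labels, on a graph with $O(|H|)$ nodes and $O(\|H\|)$ edges. We allow a routine step with each call. Section 6.2 implements these calls. We use two published reductions.

**(R1)** The strong components of a digraph, in topological order, can be found with high probability by polylogarithmically many reachability computations and routine steps (Schudy [21]). Hence $\tilde O(1)$ integer calls suffice.

**(R2)** For some constant $c_0>0$, an integer call on $H$ reduces to polylogarithmically many routine steps and computations of $(1+c_0/\log|H|)$-approximate single-source distances. The latter are on digraphs with $O(|H|)$ nodes, $O(\|H\|)$ edges and positive, polynomially bounded integer lengths ([20]; see [15, Lemma 37] for this form).

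We apply these only to graphs with $n^{\Omega(1)}$ nodes, so their guarantees hold with high probability in our sense.

A *$\theta$-component* is a strong component of the subgraph of edges of length at most $\theta$. As $\theta$ varies, these *components* form a laminar family. Two nodes of a $\theta$-component are within distance $n\theta$ of each other.

### 2.3. Outline

Suppose that the input is an ordered DAG with $N$ nodes. We divide it into $B$ consecutive blocks. In all blocks simultaneously we compute distances to and from about $r$ random landmarks. Then we visit the blocks in order. When a block is reached, the distances of its landmarks are available at once. Section 3 shows that the rest of the block then reduces to subproblems with about $N/(Br)$ nodes. Section 4 shows that the landmark distances can themselves be computed from subproblems of this order.

There are thus two kinds of recursive call, both on graphs smaller by a factor $Br$. Preprocessing multiplies the work by $r$ but hardly increases the time. Visiting the blocks multiplies the time by $B$ but hardly increases the work. Take $N=n^{(\alpha+\beta)^2}$, $r=n^{2\alpha\eta}$ and $B=n^{2\beta\eta}$ for a small $\eta$. Up to terms of order $\eta^2$ in the exponents, the first kind of call replaces $\alpha$ by $\alpha-\eta$, and the second replaces $\beta$ by $\beta-\eta$. This explains the tradeoff.

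A general digraph has no topological order. Sections 4.2 and 5 supply substitutes for it, using integer calls. These calls in turn reduce to ordered DAGs, for which the algorithm makes no integer calls.

## 3. SHORTEST PATHS FROM A SAMPLE OF DISTANCES

Exact distances at a random sample give upper bounds that few nodes can improve. We show that such upper bounds make the problem local. A *batch* is a collection of closure problems on node-disjoint induced subgraphs of $H$ or of its reverse.

**LEMMA 3.1.** *Let $U$ be finite labels on $H$, let $d=U^*$, and let $k$ be a positive integer. Suppose that for every node $v$, at most $k$ nodes $u$ satisfy*

$$d(u)+\operatorname{dist}(u,v)<U(v).$$

*Then with high probability $d$ can be computed by $\tilde O(1)$ routine steps and $\tilde O(1)$ batches in which every subgraph has at most $16k$ nodes.*

The rest of this section proves the lemma.

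### 3.1. Doubling

Fix a shortest-path forest for $U$. An *open path* is a directed path of the forest that contains no root.

A *packing* is a collection of disjoint sets of at most $16k$ nodes each. Given a list of $\tilde O(1)$ packings, let $F(u,v)$ be the least of the following: zero if $u=v$; the length of an edge $uv$; and the $u$-to-$v$ distance in the subgraph induced by a set of the list. The matrix $F$ is never written down. Its powers are taken in the min-plus semiring, and all their entries are at least the true distances. For given vectors $x$ and $\kappa$, the products

$$\min_u\,(x(u)+F(u,v))\qquad\text{and}\qquad\max_v\,(\kappa(v)-F(u,v))$$

each take one batch per packing and a routine step. Products with a polylogarithmic power of $F$ therefore take $\tilde O(1)$ batches.

Let $q=2(\log n+1)^2$. For $j=0,\dots,\log n$ we construct a list whose matrix $F_j$ has this property:

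$$F_j^{\,q}(u,v)=d(v)-d(u)\quad\text{for every open $u$-to-$v$ path with at most $2^j$ edges.}\tag{1}$$

The empty list works for $j=0$. At the end, $d$ is the product of $U$ with $F_{\log n}^{\,q+1}$.

Suppose $F_j$ is available, and put $E=F_j^{2q}$. Then $E(u,v)=d(v)-d(u)$ along open paths with at most $2^{j+1}$ edges. We use products with $E$ to build a new list from scratch.

### 3.2. Thresholds

Put $h=2\log n+1$ and $\kappa_0=U$. Given $\kappa_i$, we compute a finite vector $\lambda_i$ such that, for each node $z$:

(i) fewer than $16k$ nodes $y$ satisfy $\lambda_i(z)+E^h(z,y)<\kappa_i(y)$;

(ii) if $\lambda_i(z)>\min U$, then at least $2k$ nodes $y$ satisfy $\lambda_i(z)+E^h(z,y)\le\kappa_i(y)$.

To do so, sample nodes with probability $1/(8k)$. For all $z$ at once, compute the maximum of $\kappa_i(y)-E^h(z,y)$ over sampled $y$. Rank these values over all $y$, treating missing ranks as $-\infty$. The sampled maximum exceeds the $2k$th largest value with probability at most $1/4$. It is below the $16k$th largest with probability at most $e^{-2}$. So the median of $O(\log n)$ trials lies between the two with high probability. Let $\lambda_i(z)$ be the larger of this median and $\min U$. Then (i) and (ii) hold. Finally, set

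$$\kappa_{i+1}(v)=\max_z\,\bigl(\lambda_i(z)-E(v,z)\bigr).$$

**LEMMA 3.2.** *The sets $A_i=\{v:d(v)<\kappa_i(v)\}$ satisfy $|A_{i+1}|\le|A_i|/2$.*

*Proof.* Say that $u$ *$i$-beats* $v$ if $d(u)+\operatorname{dist}(u,v)<\kappa_i(v)$. In that case $v\in A_i$.

Suppose $u$ $(i+1)$-beats $v$, and let $z$ attain the maximum defining $\kappa_{i+1}(v)$. Then

$$\min U\le d(u)+\operatorname{dist}(u,z)<\lambda_i(z).$$

Hence $u$ $i$-beats each of the $2k$ nodes supplied by (ii) for $z$. These nodes depend only on $v$. By induction on $i$, starting from the hypothesis of Lemma 3.1, every node is $i$-beaten by at most $k$ nodes.

Now take $u=v\in A_{i+1}$. Each such node $i$-beats at least $2k$ nodes of $A_i$. Counting pairs gives $2k|A_{i+1}|\le k|A_i|$. ∎

**LEMMA 3.3.** *An open path $Q$ with at most $2^{j+1}$ edges can be cut into at most $\log n+1$ subpaths, each having an index $i\le\log n$ such that all its nodes satisfy*

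$$\lambda_i(y)\le d(y)<\kappa_i(y).\tag{2}$$

*Proof.* Let $Q_0=Q$. For $i\ge1$, let $Q_i$ be the prefix of $Q$ ending at the last node $z$ with $d(z)<\lambda_{i-1}(z)$. It is empty if there is no such node. Each $y\in Q_i$ has $d(y)+E(y,z)=d(z)<\lambda_{i-1}(z)$, so $Q_i\subseteq A_i$. Also $Q_0\subseteq A_0$.

By Lemma 3.2, $Q_{\log n+1}$ is empty. Thus the subpaths $Q_i\setminus Q_{i+1}$ cover $Q$, and they satisfy (2). Trim them to make them disjoint. ∎

### 3.3. The New Packings

For each $i\le\log n$, each $1\le p\le h$ and each $1\le g\le\log n+1$, repeat the following $O(\log n)$ times. Sample a set $Z$ of nodes with probability $2^{-g}$. Put $y$ in the *cell* of $z$ if $z$ is the unique minimizer of $\lambda_i(z)+E^p(z,y)$ over $Z$, and the minimum is less than $\kappa_i(y)$.

Unique minimizers are found with $2\log n$ products: for each bit of the node names, compare the minima over the two corresponding parts of $Z$. Since $E^h\le E^p$, property (i) shows that the cells form a packing. These packings define $F_{j+1}$.

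**LEMMA 3.4.** *With high probability, each subpath in Lemma 3.3 can be cut into at most $\log n+1$ pieces, each contained in a cell.*

*Proof.* For $y$ on the subpath, let

$$Y_p(y)=\{z:\lambda_i(z)+E^p(z,y)\le d(y)\}.$$

By (2), $y\in Y_p(y)$. If $y'$ equals or follows $y$, then $E(y,y')=d(y')-d(y)$, so $Y_p(y)\subseteq Y_{p+1}(y')$.

Start with $p=0$. Let $y_1$ be the first remaining node, and let $y_2$ be the last remaining node with $|Y_{p+2}(y_2)|\le2|Y_p(y_1)|$. Cut off the piece from $y_1$ to $y_2$, or nothing if $y_2$ does not exist. Then increase $p$ by two and repeat. The quantity $|Y_p(y_1)|$ more than doubles from one iteration to the next. So there are at most $\log n+1$ iterations, and always $p+1\le h$.

Consider one piece, and put $Y=Y_{p+2}(y_2)$. Choose $g$ with $1/4<2^{-g}|Y|\le1/2$. With probability at least

$$|Y_p(y_1)|\,2^{-g}(1-2^{-g})^{|Y|-1}\ge1/16,$$

the set $Z\cap Y$ consists of one node $z$, and $z\in Y_p(y_1)$. For every $y$ in the piece we have $Y_p(y_1)\subseteq Y_{p+1}(y)\subseteq Y$. So in a trial with power $p+1$, this $z$ is the only sampled node whose value at $y$ is at most $d(y)$. Since $d(y)<\kappa_i(y)$, the entire piece is in the cell of $z$.

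The pieces do not depend on the samples $Z$, and there are polynomially many of them. The repetitions therefore handle all of them with high probability. ∎

Thus an open path with at most $2^{j+1}$ edges consists of at most $(\log n+1)^2$ pieces inside cells, joined by single edges. This proves (1) for $j+1$ and completes the proof of Lemma 3.1. ∎

## 4. PREPROCESSING A BLOCK

To compute the landmark distances of a graph, we use the landmarks of smaller subgraphs. For this purpose every shortest path must be a concatenation of few paths in those subgraphs.

### 4.1. Covering Short Paths in Order

For $D>0$, let $\xi=D/(c_1\log^2n)$, where $c_1$ is a large absolute constant. A *$D$-search* from a set $A$, in $H$ or its reverse, returns labels $x(v)\ge\operatorname{dist}(A,v)$ such that

$$x(v)\le\operatorname{dist}(A,v)+\xi\quad\text{whenever }\operatorname{dist}(A,v)\le D.$$

One integer call suffices: delete the edges longer than $D$, and round the others up to multiples of $\xi/n$.

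Call two nodes *$D$-close* if each is within distance $D$ of the other. Given $1\le M\le|H|$, sample a set $\Pi$ of $O((|H|/M)\log n)$ *pivots*. With high probability, for all $v$ and $D$, if more than $M$ nodes are $D$-close to $v$ then one of them is a pivot. Let $\rho(v)$ be the least $D$ for which $v$ is $D$-close to a pivot.

Run $D$-searches in both directions from each pivot. Discard every node for which some pivot gives two labels that are at most $2D$. The remaining set $W(D)$ satisfies

$$\{v:\rho(v)>2D\}\subseteq W(D)\subseteq\{v:\rho(v)>D\}.\tag{3}$$

In particular, each node of $W(D)$ is $D$-close to at most $M$ nodes. Write $w(X)=\sum_{v\in X}(1+\operatorname{outdeg}v)$.

**LEMMA 4.1.** *Let $W\subseteq W(D)$. With $\tilde O(|H|/M)$ $D$-searches and routine steps we can find, with high probability, a sequence of $O(|H|/M)$ sets $X_i\subseteq W$ such that:*

(a) *$|X_i|\le10M$, $\ \sum_i|X_i|=O(|W|)$ and $\sum_iw(X_i)=O(w(W))$;*

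(b) *every path in $H[W]$ of length at most $\xi$ can be cut into subpaths lying in sets $X_i$ with increasing indices.*

*Proof.* Starting from $W$, we repeatedly replace a set $X$ with $|X|>10M$ by two consecutive sets. Write $\operatorname{ball}(A,t)=\{y\in X:\operatorname{dist}(A,y)\le t\}$.

At most $(|X|^2+M|X|)/2\le0.55|X|^2$ ordered pairs of $X$ are at distance at most $D$. So at least $0.2|X|$ nodes $v\in X$ have $|\operatorname{ball}(v,D)|\le0.7|X|$. Run backward searches from $O(\log n)$ random nodes of $X$. Let $A$ consist of the nodes of $X$ that get a label at most $D$ in at most an $0.8$ fraction of these searches. With high probability $|A|\ge0.2|X|$, and every $v\in A$ has $|\operatorname{ball}(v,D-\xi)|\le0.9|X|$.

Put $t=0$ and $g=D/(4\log n)$. We maintain $|\operatorname{ball}(A,t)|\ge0.2|X|$. Search from $A$, obtaining labels $x$. Stop if at most $0.9|X|$ nodes of $X$ have $x\le t+g$. Otherwise split $A$ into halves and search from each. One half gives labels at most $t+g+\xi$ to at least $0.45|X|$ nodes of $X$. Replace $A$ by that half and $t$ by $t+g+\xi$. After at most $\log n$ halvings $A$ is a single node and $t+g\le D-\xi$, so the process stops.

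At that point, at least $0.2|X|$ nodes of $X$ have $x\le t+\xi$. For large $c_1$, the interval $[t+\xi,t+g]$ contains more than $2\log n$ disjoint windows $(\tau,\tau+2\xi]$. Choose one whose nodes make up at most a $1/\log n$ fraction of both $|X|$ and $w(X)$. Replace $X$ by

$$X'=\{y\in X:x(y)>\tau\},\quad\text{followed by}\quad X''=\{y\in X:x(y)\le\tau+2\xi\}.$$

A path in $H[X]$ of length at most $\xi$ stays in $X'$ until it reaches a node with $x\le\tau$. From there on its nodes are within $\tau+\xi\le D$ of $A$, so it stays in $X''$. This gives (b).

Both new sets have between $0.1|X|$ and $0.9|X|$ nodes. So there are $O(\log n)$ levels, and the totals in (a) grow by a factor $(1+1/\log n)^{O(\log n)}=O(1)$. Each set produced by a split has more than $M$ nodes. Hence there are $O(|H|/M)$ sets and splits. ∎

### 4.2. Covering All Shortest Paths

With real lengths there can be very many distance scales. The next lemma uses each node at only a few of them.

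**LEMMA 4.2.** *Suppose $H$ has no cycle of length zero, and $2\le b\le|H|$. With $\tilde O(b^2)$ integer calls we can find, with high probability, sets $X$ of at most $10|H|/b$ nodes each, with $\sum_X\|H[X]\|=\tilde O(\|H\|)$, that have the following property. Every shortest path can be cut into $\tilde O(b^3)$ subpaths, each of which is a single node or lies in one set. For an ordered DAG no integer calls are needed.*

*Proof.* For an ordered DAG, take intervals of the order with $\lceil|H|/b\rceil$ nodes.

In general, add a cycle through all the nodes, with edges longer than the sum of the lengths. Old shortest paths remain shortest. Choose pivots for $M=|H|/b$. Let $\mu(v)$ be the least $\theta$ for which the $\theta$-component of $v$ contains a pivot. Then $\mu(v)\le\rho(v)\le n\mu(v)$, and any set $\{v:\mu(v)\le\theta\}$ can be computed by (R1).

Put $R_0=0$. Given $R_{h-1}$, find by binary search the least edge length $\theta^*$ such that more than $M$ nodes have $R_{h-1}/n<\mu(v)\le\theta^*$. Set

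$$R_h=\max(2R_{h-1},\theta^*/4),\qquad V_h=\{v:R_{h-1}/n<\mu(v)\le3R_h\}.$$

If $\theta^*$ does not exist, set $R_h=\infty$ and make this the last index.

Within $\log n+2$ further steps, $R_h/n$ reaches $\theta^*$, and more than $M$ nodes have been passed for good. So there are $O(b\log n)$ indices. Since $R_h$ at least doubles, each node belongs to $O(\log n)$ sets $V_h$.

If $R_h>2R_{h-1}$, then $|V_h|\le M$, and we output $V_h$. Otherwise we put $D=R_{h-1}/2$ and output the sets of Lemma 4.1 for $W=V_h\cap W(D)$. The bounds on the sets and on the number of calls follow.

Let $P$ be a shortest path. For each pivot and each $h\ge0$, mark the interval of $P$ from the first to the last node that is $R_h$-close to the pivot. This interval has length at most $2R_h$, because $P$ is shortest. All its nodes therefore have $\rho\le3R_h$. For the last index the interval is all of $P$.

Cut $P$ at the boundaries of these $\tilde O(b^2)$ intervals. Consider a resulting subpath, and let $h$ be the least index of an interval containing it. If $h=0$, the subpath is a single pivot, since there are no zero-length cycles. Otherwise its nodes have $R_{h-1}<\rho\le3R_h$, so it lies in $V_h$. If $V_h$ was output, we are done. If not, the subpath lies in $W(D)$ by (3) and has length at most $2R_h=8D$. Cut it into $O(\log^2n)$ paths of length at most $\xi$, and cut each of these into $O(b)$ pieces by Lemma 4.1. ∎

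### 4.3. The Procedures PREPARE and QUERY

A *solver with overhead $X$ and time $T$* computes a closure on $H'$ in $X\|H'\|$ work and $T$ time. We take $X,T\ge1$.

**LEMMA 4.3.** *Let $H$ be an ordered DAG or a digraph without zero-length cycles. Let $b=n^{\Omega(1)}$, $k\ge b$, $r\ge1$ and $|H|\le rk$. Suppose we have two solvers for graphs of the same class with at most $16k$ nodes, with overheads $X_1,X_2$ and times $T_1,T_2$.*

*Then $H$ can be prepared in $\tilde O(rb^3(X_1+r)\|H\|)$ work and $\tilde O(b^3T_1)$ time, together with $\tilde O(b^2)$ rounds of integer calls of total size $\tilde O(\|H\|)$ per round. An ordered DAG needs no integer calls.*

*Afterwards, the closure of any labels chosen independently of the preparation can be computed, with high probability, in $\tilde O((X_2+r)\|H\|)$ work and $\tilde O(T_2)$ time.*

*Proof.* If $|H|\le16k$, we prepare nothing and call a solver directly. Otherwise PREPARE samples *landmarks* with probability $\Theta(\log n/k)$, and stores the distances to and from each of these $\tilde O(r)$ nodes.

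Given labels $a$ with closure $d$, QUERY first computes, for every landmark $t$ and then every node $v$,

$$d(t)=\min_u\,(a(u)+\operatorname{dist}(u,t)),\qquad U(v)=\min\Bigl(a(v),\ \min_t\,(d(t)+\operatorname{dist}(t,v))\Bigr).$$

Since $d\le U\le a$, we have $U^*=d$. For each $v$, order the nodes $u$ by $d(u)+\operatorname{dist}(u,v)$. With high probability one of the first $k$ is a landmark, so the hypothesis of Lemma 3.1 holds. QUERY finishes by applying that lemma. It can use either solver, and it works equally well on the reverse of $H$.

To find the landmark distances, PREPARE computes the sets $X$ of Lemma 4.2 and prepares all the graphs $H[X]$ recursively, in parallel, with the same $k$. Then, in parallel for each landmark and each direction, it performs $\tilde O(b^3)$ rounds. A round queries every $H[X]$ with the current labels, using the first solver, takes minima, and relaxes all edges. Each round advances over one more piece of every shortest path, so the final labels are exact.

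Because $b=n^{\Omega(1)}$, the recursion has constant depth. The graphs in it therefore have total size $\tilde O(\|H\|)$, and the stated bounds follow.

It remains to justify independence. Compare the execution with an ideal one in which every query returns the exact closure. In the ideal execution, the queries made to a graph do not depend on its own landmarks. The two executions agree until the first failure, so a union bound applies. ∎

## 5. SCHEDULING THE BLOCKS

The factor $b^3$ in Lemma 4.2 is affordable only because $b$ will be tiny. For the main step of the recursion we need to cross $B$ blocks with about $B$ queries, and to know most blocks early enough to prepare them together.

Let $|H|\le N\le n$. Choose $B_0\ge2$ and $B$ with $B_0^2\le B\le N$, and put $M_0=N/B_0$ and $M_1=N/B$. A *block* is an induced subgraph. A *query* replaces the current labels in a block by their closure in that block, and is followed by relaxing all edges.

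**LEMMA 5.1.** *Let $H$ be an ordered DAG or a digraph without zero-length cycles, with finite labels. After possibly adding $|H|$ edges that preserve the class and the closure, the closure can be computed with high probability by $O(B)$ queries and $\tilde O(B)$ integer calls. An ordered DAG needs no integer calls. Moreover:*

(a) *Each block is either* standing *or* transient. *Standing blocks have at most $M_0$ nodes and are all known before the first query. Transient blocks have at most $2M_1$ nodes and become known in $O(B_0^2)$ groups, each group before its first use.*

(b) *The blocks have total size $\tilde O(\|H\|)$, and each is queried $O(1)$ times.*

(c) *The sum over all queries of $\max(z,2M_1)$, where $z$ is the number of nodes of the block, is $\tilde O(N)$.*

For an ordered DAG, query $O(B)$ consecutive intervals in order. For the general case, add a cycle through all nodes whose edges are longer than the difference between any two labels. This makes $H$ strongly connected and preserves the closure $d$. We prove the lemma in the next three subsections.

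### 5.1. The Standing Blocks

Call a set *big* if it has more than $M_0$ nodes. Let $\Psi(\theta)$ be the sum of $2|C|-M_0$ over the big $\theta$-components $C$. Then $\Psi(0)=0$ and $\Psi\le2N$.

When $\theta$ increases, consider a resulting big component made of $c$ previously big components and $g$ other nodes. It adds $2g+(c-1)M_0$ to $\Psi$. This is nonnegative, and it is at least $M_0$ unless $c=1$.

Put $\theta_0=0$. Let $\theta_{j+1}$ be the least edge length at which $\Psi\ge\Psi(\theta_j)+M_0$, or $\infty$ if there is none. There are $O(B_0)$ such thresholds, and binary search finds them. For $\theta_j\le\theta<\theta_{j+1}$, each big $\theta$-component contains exactly one big $\theta_j$-component $C$, and fewer than $M_0/2$ other nodes. The *ring* of $(j,C)$ consists of the nodes that join $C$ over this range of $\theta$. Rings are disjoint, because a node enters a big component only once. There are $O(B_0^2)$ rings.

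The standing blocks are the rings together with certain *stored components*. For each power of two $p\le n$, we store those maximal components with at most $\min(p,M_0)$ nodes that have more than $M_1$ nodes. Each node is in $O(\log n)$ stored components. A sample of $O(B\log n)$ nodes meets them all with high probability. So a binary search for each sampled node and each $p$ finds them with $\tilde O(B)$ integer calls.

### 5.2. Prices

Prices $\varphi$ are *feasible* if all reduced lengths $\ell(uv)+\varphi(u)-\varphi(v)$ are nonnegative. The next lemma is Gabow's scaling [10], as used in [18].

**LEMMA 5.2.** *Given labels $g$ in $[0,\Delta]$, we can find feasible prices with $g^*-\Delta/2^i\le\varphi\le g^*$ by $i$ integer calls.*

*Proof.* Start with $\varphi=0$. Suppose the error is at most $\Delta'$. The closure of $g-\varphi$ under the reduced lengths is $g^*-\varphi\in[0,\Delta']$. Cap these labels and lengths at $\Delta'$, round them down to multiples of $\Delta'/(2n)$, and add the resulting closure to $\varphi$. Rounding down preserves feasibility and the upper bound. A simple path contributes at most $n$ rounded terms, so the new error is at most $\Delta'/2$. ∎

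**LEMMA 5.3.** *For feasible prices, let $K(v)$ be the strong component of $v$ among the edges of reduced length at most $\tau$. Then $K(v)$ contains the $(\tau/n)$-component of $v$ and is contained in the $n\tau$-component of $v$.*

*Proof.* The length of a cycle equals its reduced length, and both are sums of nonnegative terms. An edge of length at most $\tau/n$ inside a $(\tau/n)$-component lies on a cycle of length at most $\tau$. Its reduced length is thus at most $\tau$. Likewise, an edge of reduced length at most $\tau$ inside $K(v)$ lies on a cycle of length at most $n\tau$. ∎

### 5.3. The Procedure SETTLE

Fix a shortest-path forest for the initial labels. The current labels $a$ will always be at least $d$. A computation *settles* a set $S$ if the following holds for every forest path in $S$: if its first label is correct beforehand, then all its labels are correct afterwards. A query to a block containing $S$ settles $S$. If every forest path in $S$ visits the parts of a partition of $S$ in a fixed order, then settling the parts in that order, relaxing all edges after each, settles $S$.

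SETTLE$(S,\theta)$ requires that $S$ be contained in an $n\theta$-component and be a union of $(\theta/n)$-components. The first call has $S=V(H)$, with $\theta$ the greatest edge length. Settling $V(H)$ computes $d$.

**Step 1: order the nodes.** Put $\Delta=n^2\theta$, $a_0=\min_Sa$ and $\tau_i=\theta/n^{4+2i}$ for $0\le i\le\log n$. Let $g=\min(a-a_0,\Delta)$ on $S$, and $g=\Delta$ elsewhere. Use Lemma 5.2 to find prices with error at most $\tau_{\log n}$.

Distances between nodes of $S$ are at most $\Delta$. Hence $g^*(v)+a_0=\min_{u\in S}(a(u)+\operatorname{dist}(u,v))\ge d(v)$ for $v\in S$. Equality holds along any forest path $P$ in $S$ whose first label is correct. So every edge of such a path has reduced length at most $\tau_{\log n}$.

Let $K_i(v)$ be the set of Lemma 5.3 for $\tau_i$. For $v\in S$, that lemma gives $K_0(v)\subseteq S$ and

$$K_i(v)\subseteq(\text{the }n\tau_i\text{-component of }v)\subseteq K_{i-1}(v)\qquad(i\ge1).\tag{4}$$

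Sort $S$ lexicographically by the topological ranks of $K_0(v),K_1(v),\dots$. Each rank is nondecreasing along $P$.

**Step 2: form pieces.** If $K_0(v)$ is big, it is the piece of $v$. Otherwise take the first $i\ge1$ for which $|K_i(v)|\le M_1$ or $|K_i(v)|>|K_{i-1}(v)|/2$, and let $K_i(v)$ be the piece. Such an $i\le\log n$ exists. A piece is *small* if it has at most $M_1$ nodes, and *medium* if it is neither small nor big.

The pieces partition $S$ into intervals of the order. Group consecutive small pieces greedily, closing a group when it exceeds $M_1$ nodes or meets another kind of piece. These groups are the transient blocks of this call.

**Step 3: settle the pieces in order,** relaxing all edges after each query or recursive call.

A transient block is settled by one query.

By (4), a medium piece $K$ lies in a component with fewer than $2|K|$ nodes and at most $M_0$ nodes. It therefore lies in a stored component with fewer than $4|K|$ nodes. Query that component.

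For a big piece $K$, let $j$ satisfy $\theta_j\le n\tau_0<\theta_{j+1}$. We call this $j$ the *index* of the present call. The $n\tau_0$-component containing $K$ is big, so $j\ge1$ and it contains a unique big $\theta_j$-component $C$. The set $K\setminus C$ lies in the ring of $(j,C)$. In particular, $K$ meets $C$. There are two cases.

* If $\theta_j>\tau_0/n^2$, call SETTLE$(K,\tau_0)$. Its requirements hold by Lemma 5.3.
* Otherwise let $C^+$ be the $n\theta_j$-component containing $C$. By Lemma 5.3, $C^+\subseteq K$. Query the ring, call SETTLE$(C^+,\theta_j)$, and query the ring again.

To see that the second case settles $K$, consider a forest path in $K$. The parts before its first node in $C$ and after its last node in $C$ lie in the ring. If it avoids $C$, all of it lies in the ring. The part between these two nodes is a shortest path, so it has length at most $n\theta_j$. It can be closed into a cycle inside $C$, and hence lies in $C^+$.

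**Analysis.** The index of SETTLE$(S,\theta)$ is determined by $\theta/n^3$. In both recursive calls this quantity is below $\theta_j$, so the index strictly decreases. Calls with the same index therefore have disjoint sets, and all calls except the first have big sets. Hence there are $O(B_0^2)$ calls, each making $\tilde O(1)$ integer calls. There are also $O(B_0^2)$ big pieces.

The small and medium pieces of all calls are pairwise disjoint. So there are at most $B$ medium pieces and $O(B+B_0^2)=O(B)$ transient blocks, and the latter are disjoint. A stored component is queried at most three times, since each query accounts for more than a quarter of its nodes. The ring of $(j,C)$ is queried only by a call of index $j$ whose set contains $C$, and hence at most twice. These counts give (a), (b) and (c), and prove Lemma 5.1. ∎

## 6. COMPUTING EXACT SHORTEST PATHS BY RECURSION

### 6.1. Balancing the Two Kinds of Call

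Fix $0<\varepsilon\le1/20$. We write $\gamma=\alpha+\beta$, and now allow $\gamma\le1$.

**PROPOSITION 6.1.** *Consider one of the following two classes.*

1. *Ordered DAGs. Put $\zeta_0=0$.*
2. *Digraphs without zero-length cycles. Assume that, for all $\alpha,\beta\ge0$ with $\varepsilon<\gamma\le1$, integer calls on graphs with between $n^{\Omega(1)}$ and $n^{\gamma^2}$ nodes have overhead $n^{\alpha^2+\zeta_0}$ and time $n^{\beta^2+\zeta_0}$, where $\zeta_0\ge0$.*

*For all $\alpha,\beta\ge0$ with $\gamma\le1$, there is a solver for the graphs of the class with at most $N=n^{\gamma^2}$ nodes. It succeeds with high probability, and has overhead $n^{\alpha^2+\zeta}$ and time $n^{\beta^2+\zeta}$, where*

$$\zeta=\zeta_0+3\varepsilon+4\varepsilon\gamma.$$

*Proof.* Each recursive call will decrease $\alpha$ or $\beta$ by some $\eta\ge\varepsilon^5/2$, and thus decrease $\zeta$ by $4\varepsilon\eta$. The recursion has constant depth, and for large $n$ a factor $n^{\varepsilon\eta}$ absorbs all polylogarithmic factors at a level.

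If $\alpha\le\varepsilon$ or $|H|\le n^\varepsilon$, use Dijkstra's algorithm. This meets the bounds, since $\gamma^2\le\beta^2+2\alpha$.

In the remaining cases we use Lemma 4.3 with

$$b=n^{\varepsilon^7},\qquad k=\bigl\lfloor n^{(\gamma-\eta)^2}/16\bigr\rfloor,$$

for values $\varepsilon^5/2\le\eta\le\varepsilon^2$. Note that $k\ge b$ and

$$b^3n^{\eta^2}\le n^{\varepsilon\eta}.\tag{5}$$

We will always have $r=O(n^{2\varepsilon^2})$. The terms of Lemma 4.3 that do not involve a solver then contribute overhead at most $n^\varepsilon$. There will also be at most $n^\varepsilon$ rounds of integer calls, of total size $\tilde O(\|H\|)$ per round. The term $3\varepsilon$ in $\zeta$ covers both costs, so we need only account for the recursive calls.

*Suppose $\beta\le\varepsilon<\alpha$.* Take $\eta=\varepsilon^2$. Prepare all of $H$ and query it once, using the solver for $(\alpha-\eta,\beta)$ throughout. Here $r=O(n^{2\gamma\eta})=O(n^{2\alpha\eta+2\varepsilon\eta})$. By (5), the overhead is

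$$\tilde O\bigl(rb^3n^{(\alpha-\eta)^2+\zeta-4\varepsilon\eta}\bigr)=\tilde O\bigl(n^{\alpha^2+\zeta-\varepsilon\eta}\bigr),$$

and the time is $\tilde O(n^{\beta^2+\zeta-3\varepsilon\eta})$.

*Suppose $\alpha,\beta>\varepsilon$.* Apply Lemma 5.1 with $B=n^{\varepsilon^3}$ and $B_0=n^{\varepsilon^5}$. For a block with $z$ nodes, define its own value of $\eta$ by

$$\max(z,2M_1)=Nn^{-2\beta\eta}.$$

The left side is between $N/B$ and $N/B_0$, so $\varepsilon^5/2\le\eta\le\varepsilon^2/2$. For a transient block, $\eta\ge\varepsilon^3/4$. We can take

$$r=O\bigl(n^{\gamma^2-2\beta\eta-(\gamma-\eta)^2}\bigr)=O(n^{2\alpha\eta}).$$

Prepare blocks as soon as they are known, in parallel, with the solver for $(\alpha-\eta,\beta)$. By (5), the overhead of preparing a block is

$$\tilde O\bigl(b^3n^{2\alpha\eta+(\alpha-\eta)^2+\zeta-4\varepsilon\eta}\bigr)=\tilde O\bigl(n^{\alpha^2+\zeta-3\varepsilon\eta}\bigr),$$

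and the time is $\tilde O(n^{\beta^2+\zeta-3\varepsilon\eta})$. The standing blocks are all prepared at once. The transient blocks are prepared in $O(B_0^2)$ successive groups. For them $B_0^2=n^{2\varepsilon^5}\le n^{\varepsilon\eta}$, so the total time is within the bound.

Answer queries with the solver for $(\alpha,\beta-\eta)$. The independence required by Lemma 4.3 holds as in its proof, because the schedule depends on a block only through its exact answers. A query has overhead $\tilde O(n^{\alpha^2+\zeta-4\varepsilon\eta})$. Its time is

$$\tilde O\bigl(n^{(\beta-\eta)^2+\zeta-4\varepsilon\eta}\bigr)\le\frac{\max(z,2M_1)}{N}\cdot\tilde O\bigl(n^{\beta^2+\zeta-3\varepsilon\eta}\bigr).$$

Sum the work using Lemma 5.1(b), and the time using Lemma 5.1(c). ∎

### 6.2. Using Ordered DAGs to Implement Integer Calls

The construction below follows Haeupler, Jiang and Saranurak [12]. Their reduction theorem is phrased in terms of edges. We need to control the number of nodes as well, so we include a proof.

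A *sketch* of $H$ is an ordered DAG with an input copy and an output copy of each node of $H$. Its distance from input $u$ to output $v$ must be at least $\operatorname{dist}_H(u,v)$, and zero if $u=v$. Sketches can be composed in series and in parallel. A sketch of an induced subgraph extends to $H$ by adding zero-length edges from each remaining input to its output. The *edge sketch* has these zero-length edges for all nodes, and an edge from input $u$ to output $v$ of length $\ell(uv)$ for each edge $uv$.

**LEMMA 6.2.** *Let $H$ have positive, polynomially bounded integer lengths, and let $\sigma=n^\varepsilon$. With high probability we can construct a sketch with $\tilde O(\sigma|H|)$ nodes and size $\tilde O(\sigma\|H\|)$ that preserves all distances within a factor $1+O(\log^{-4}n)$.*

*The construction takes $\tilde O(\sigma)$ rounds of routine steps and closure computations on ordered DAGs. In each round these DAGs have $\tilde O(\sigma|H|)$ nodes and size $\tilde O(\sigma\|H\|)$ in total.*

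*Proof.* If $|H|\le\sigma$, take $|H|$ edge sketches in series. Otherwise let $\delta=\log^{-5}n$. For $j=-1,0,\dots,O(\log n)$ we construct a sketch $\mathcal D_j(H)$ that preserves distances up to $2^j$ within a factor $(1+4\delta)^{j+1}$. We use induction on $|H|$ and then on $j$. The edge sketch serves for $j=-1$.

Given $\mathcal D_j(H)$, put $R=2^j$ and $D=\delta R$. A constant number of copies in series, separated by edge sketches, preserve distances up to $3R$ within the same factor. Closure computations on this DAG or its reverse implement $D$-searches, since the relative error $O(\log^{-4}n)$ is below $\xi/D$.

Choose pivots for $M=|H|/\sigma$, and estimate in this way the distances to and from each pivot. Compute $W(D)$ and its sets $X_i$ from Lemma 4.1. Recursively, in parallel, construct the sketches $\mathcal D_{j+1}(H[X_i])$. Let $\mathcal D_{j+1}(H)$ be the parallel composition of three sketches.

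1. The sketch $\mathcal D_j(H)$.
2. A sketch with a middle node for each pivot, joined from the inputs and to the outputs by edges whose lengths are the estimated distances.
3. The series composition of $\lfloor2R/\xi\rfloor+1$ *sweeps*. A sweep consists of the sketches $\mathcal D_{j+1}(H[X_i])$ in order, each followed by an edge sketch.

Consider a shortest $u$-to-$v$ path of length $l\in(R,2R]$. If it has a node outside $W(D)$, then by (3) some pivot $p$ has

$$\operatorname{dist}(u,p)+\operatorname{dist}(p,v)\le l+4D\le(1+4\delta)l\le3R.$$

The second sketch then gives the required factor. Otherwise cut the path greedily into at most $\lfloor2R/\xi\rfloor+1$ subpaths of length at most $\xi$. By Lemma 4.1(b), one sweep handles each subpath, together with the edge after it, within the required factor.

Each value of $j$ adds $\tilde O(\sigma\|H\|)$ to the size, plus $\tilde O(1)$ copies of the recursive sketches. It also uses $\tilde O(\sigma)$ searches. By Lemma 4.1(a), the graphs $H[X_i]$ have $O(|H|)$ nodes and size $O(\|H\|)$ in total. Each has at most $10|H|/\sigma$ nodes, so the recursion has constant depth. The bounds on size, nodes and rounds follow. ∎

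**COROLLARY 6.3.** *The assumption on integer calls in Proposition 6.1 holds with $\zeta_0=O(\varepsilon)$.*

*Proof.* By (R2) and Lemma 6.2, an integer call on a graph with at most $n^{\gamma^2}$ nodes takes $\tilde O(n^\varepsilon)$ rounds of closure computations on ordered DAGs. These DAGs have at most $n'=n^{\gamma^2+2\varepsilon}$ nodes, and their total size per round is $\tilde O(n^\varepsilon\|H\|)$.

Apply Proposition 6.1 for ordered DAGs, with $n'$ in place of $n$ and parameters $(\alpha/\gamma,\beta/\gamma)$. That case makes no integer calls. Its overhead is $(n')^{\alpha^2/\gamma^2+7\varepsilon}=n^{\alpha^2+O(\varepsilon)}$, and its time is likewise $n^{\beta^2+O(\varepsilon)}$. ∎

*Proof of Theorem 1.1.* Contract the $0$-components of the input, using (R1) and Corollary 6.3. The nodes of each have a common distance from the source, and the contracted graph has no zero-length cycle. Proposition 6.1 with $\gamma=1$ now gives the distances in $mn^{\alpha^2+O(\varepsilon)}$ work and $n^{\beta^2+O(\varepsilon)}$ time.

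To obtain a tree, keep the edges $uv$ of the input with $d(u)+\ell(uv)=d(v)<\infty$, give them unit length, and compute distances from the source once more. Each reachable node other than the source chooses as its parent an in-neighbor in this subgraph whose new distance is smaller by one. Rescaling $\varepsilon$ gives the stated bounds. ∎

## 7. CONCLUSION

We have shown that, for nonnegative real lengths, work $mn^{x+\varepsilon}$ and time $n^{y+\varepsilon}$ can be achieved together, with high probability, whenever $\sqrt x+\sqrt y=1$. This improves the time bound of Klein and Subramanian by a polynomial factor at the same work, and removes the dependence on the magnitudes of the lengths.

Several questions remain. Our bound says nothing new as $x$ tends to zero. The algorithm is randomized, and its hidden factors grow quickly as $\varepsilon$ decreases. Finally, we rely on both the order of the reals and subtraction, so our method does not address the question of Ullman and Yannakakis about arbitrary closed semirings.
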